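# Optimally Conditioned Local Wavelet Bases for Energy Norms and Fractional Sobolev Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet methods replace a Sobolev norm by an equivalent $\ell_2$ norm of expansion coefficients. We determine how close to an isometry this replacement can be for a local basis, that is, one with at most $M$ functions per dyadic cube, each supported in the tripled cube.

Let $L$ be a symmetric, uniformly elliptic operator in divergence form with bounded measurable coefficients and Dirichlet conditions on an arbitrary open subset of $(0,1)^n$. For every $0<s\le 1$ and $0<\varepsilon\le 1/2$ we construct a local Riesz basis with bounds $1\pm\varepsilon$ for the norm $\|L^{s/2}\cdot\|_{L_2}$. On all levels, $M=O(\log^{n-1}(1/\varepsilon))$ for $s=1$ and $M=O(\log^{n}(1/\varepsilon))$ for $s<1$. For the Laplacian on the cube both orders are optimal, even among frames. In the same setting, a single basis serving both $L_2$ and $H^1_0$ by diagonal scaling needs $M\gtrsim\varepsilon^{-n}$. We apply the bases to linear–quadratic elliptic control problems with fractional norms in the cost functional.

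**Keywords:** Riesz basis, condition number, fractional Sobolev norms, operator-adapted wavelets, rough coefficients, Riesz map, control problem.

**MSC (2020) classification:** 42C40, 65T60, 65N55, 49M25.

## 1 Introduction

Norm equivalences are the foundation of wavelet methods for elliptic problems. A scaled wavelet basis is a Riesz basis of the energy space, so that stiffness matrices have condition numbers bounded independently of the discretization [DK, J, D]. The size of this bound is a separate matter, and much work has gone into reducing it.

In optimal control the constants affect the solution itself. Burstedde and Kunoth [BK] formulate elliptic control problems with fractional Sobolev norms in wavelet coordinates. Passing to an equivalent norm changes the minimizer, and they ask how closely a prescribed fractional norm can be imitated [BK, Section 3.1.2]. They also report that local changes of basis, obtained from singular value decompositions of parts of the operator, improve the conditioning considerably.

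These observations lead to the question of this paper: *how well conditioned can a local basis be?* We show that the condition number can be brought arbitrarily close to one, for energy norms and for their fractional interpolation norms. Homogeneous Dirichlet conditions are assumed, but no regularity of the domain or the coefficients. For the Laplacian on the cube, the best condition number with $M$ functions per dyadic cube is, for large $M$,

$$
1+\exp\big(-\Theta(M^{1/(n-1)})\big)\quad (s=1,\ n\ge2),\qquad 1+\exp\big(-\Theta(M^{1/n})\big)\quad (0<s<1).
$$

The closest earlier constructions come from numerical homogenization. Owhadi's gamblets [O] are energy-orthogonal between levels, uniformly conditioned within each level, and exponentially decaying. The related sparse Cholesky factorizations [SSO, SKO] reach accuracy $\varepsilon$ for $N$ unknowns with an overlap of order $\log^n(N/\varepsilon)$, which grows with the finest level. A hierarchical basis with smaller supports, approximately orthogonal between levels, is proposed in [GMPZ]. Here the entire infinite Gramian is close to the identity in operator norm. The overlap is independent of the level and has the optimal exponent, and fractional norms are included.

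Several ingredients are known. The low-dimensional approximability of solutions away from their sources goes back to [BH, BL] and was improved in [Ma]. The sharp rate is due to Hauck, Ma and Peterseim [HMP], who use a determinant argument of Li and Wang [LW]. Lemma 4.1 below is that argument in our setting. Fractional norms are localized by the extension of [CS, ST], which was used for low-rank approximation in [KM]. The recursion from children to parents follows Alpert [A] and Tausch and White [TW].

The main task is to turn such local rank bounds into a complete, almost orthonormal system. Orthonormalizing a local basis in the usual way spreads its supports. We therefore reverse the order. We first split the space orthogonally along a space-filling curve, and then show that each piece is localized up to a subspace of small dimension. The localization errors are summed by the dyadic device of Rademacher and Menshov. Restarting the recursion every $O(\log(1/\varepsilon))$ levels prevents them from accumulating.

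The results concern existence and optimality. The wavelets depend on the operator and on $s$, and they are in general not splines. No bound on the cost of computing them is claimed.

The paper is organized as follows. Section 2 states the results. Section 3 provides a local formulation of the norms. The wavelets are constructed in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds, and Section 7 returns to control problems.

We write $a\lesssim b$ if $a\le Cb$ with a constant depending only on $n$, $s$ and the ellipticity ratio $\Lambda$. The letter $C$ denotes constants of this kind.

## 2 Local Bases and Their Condition Numbers

### 2.1 Norms and Bases

Let $\Omega\subset(0,1)^n$ be open and nonempty. Functions on $\Omega$ are extended by zero. Let $A$ be a measurable symmetric matrix field on $\mathbb R^n$ with $I\le A\le\Lambda I$. Denote by $L$ the self-adjoint operator in $L_2(\Omega)$ given by the form $\int A\nabla f\cdot\nabla g$ on $H^1_0(\Omega)$. For $0<s\le1$ set

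$$
H^s:=D(L^{s/2}),\qquad \|f\|_{H^s}:=\|L^{s/2}f\|_{L_2},
$$

and let $H^{-s}$ be the dual. Thus $H^1$ is $H_0^1(\Omega)$ with the energy norm, and for $s<1$ we obtain the interpolation norm between $L_2$ and $H^1$. Put

$$
d:=n\quad\text{if } s=1,\qquad d:=n+1\quad\text{if } s<1. \tag{2.1}
$$

Let $\mathcal D_j$ be the set of dyadic subcubes of $Q_0:=[0,1]^n$ of side $2^{-j}$. We write $rK$ for the concentric dilate of a cube $K$.

**Definition 2.1** *A family $\Psi=(\psi_\lambda)$ is $M$-local if its members can be assigned to the cubes in $\bigcup_{j\ge0}\mathcal D_j$, at most $M$ to each cube, so that those assigned to $K$ vanish outside $3K$.*

We are interested in the norm equivalence

$$
(1-\varepsilon)\|\mathbf c\|_{\ell_2}^2\le\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_{H^s}^2\le(1+\varepsilon)\|\mathbf c\|_{\ell_2}^2 . \tag{2.2}
$$

The *condition number* of a Riesz basis or frame is the ratio of its optimal upper and lower bounds for the squared norms.

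### 2.2 Main Results

**Theorem 2.2** *For every $0<s\le1$ and $0<\varepsilon\le1/2$ there is an $M$-local Riesz basis of $H^s$ satisfying (2.2), with*

$$
M\lesssim\big(\log(1/\varepsilon)\big)^{d-1}.
$$

**Theorem 2.3** *Let $\Omega=(0,1)^n$, $A=I$ and $d\ge2$. Every $M$-local frame of $H^s$, and in particular every $M$-local Riesz basis, has condition number at least $1+\exp(-CM^{1/(d-1)})$.*

In [BK] all norms are realized by scaling one anchor basis. The next result shows that this is much more restrictive.

**Theorem 2.4** *Let $\Omega=(0,1)^n$, $A=I$ and $0<\varepsilon\le1/2$. Let $\Psi$ be $M$-local and satisfy (2.2) with $L_2$ in place of $H^s$. Suppose that $(\psi_\lambda/\beta_\lambda)$ is a Riesz basis of $H^1$ satisfying (2.2), for some numbers $\beta_\lambda>0$. Then $M\gtrsim\varepsilon^{-n}$.*

## 3 A Local Formulation of the Norms

### 3.1 The Extended Space

For $s=1$ let $\mathbb G=\mathbb R^n$, $d\mu=dx$, $\hat A=A$, $X=H^1_0(\Omega)$, and let $\gamma$ be the identity. For $s<1$ let

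$$
\mathbb G=\mathbb R^n\times(0,\infty),\quad d\mu=t^{1-2s}dx\,dt,\quad \hat A=c_s\operatorname{diag}(A,1),\quad \gamma v=v(\cdot,0),
$$

and let $X$ be the completion of $C_c^\infty(\Omega\times[0,\infty))$ in the norm $\|\cdot\|$ below. In both cases $\mathbb G$ has dimension $d$, and we put

$$
a(v,w):=\int\hat A\nabla v\cdot\nabla w\,d\mu,\qquad \|v\|^2:=a(v,v),\qquad |v|_G:=\|v\|_{L_2(G,\mu)},\qquad |v|:=|v|_{\mathbb G}.
$$

Orthogonality, projections and adjoints in $X$ refer to $a$. Let $X_0=\ker\gamma$, and let $\pi$ be the projection onto $X\ominus X_0$. For a suitable constant $c_s>0$, the extension theorem [CS, ST] states that

$$
\gamma:X\to H^s\ \text{is onto},\qquad \|\gamma v\|_{H^s}=\|\pi v\|. \tag{3.1}
$$

No regularity of $\Omega$ or $A$ is needed. Indeed, expansion in eigenfunctions of $L$ reduces (3.1) to the fact that the infimum of $\int_0^\infty(\lambda g^2+g'^2)t^{1-2s}dt$ subject to $g(0)=1$ equals $c_s^{-1}\lambda^s$.

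### 3.2 Basic Inequalities

Distances are taken in the maximum norm. For $s<1$, a subset of $\mathbb R^n$ is identified with its copy at $t=0$. For $K\in\mathcal D_j$, $j\ge1$, set

$$
K^{(r)}:=\{z\in\mathbb G:\operatorname{dist}(z,K)<r2^{-j}\}.
$$

The base of this box is $(2r+1)K$. Fix cutoff functions with values in $[0,1]$ and Lipschitz constants $O(2^j)$ such that

$$
\chi_K=1\text{ on }K^{(1/2)},\quad \chi_K=0\text{ off }K^{(1)},\qquad \zeta_K=1\text{ on }K^{(1)},\quad \zeta_K=0\text{ off }K^{(2)}.
$$

For the root cube we use the convention $Q_0^{(r)}=\mathbb G$ and $\chi_{Q_0}=\zeta_{Q_0}=1$.

Integration in $x_1$ gives $|v|\lesssim\|v\|$ on $X$. Hence bounded Lipschitz functions $\varphi$ are multipliers of $X$, and

$$
\|\varphi v\|^2=a(v,\varphi^2v)+\int v^2\hat A\nabla\varphi\cdot\nabla\varphi\,d\mu. \tag{3.2}
$$

On a box $G\subset\mathbb G$ with sides comparable to $r$, the weighted Poincaré inequality [FKS] reads

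$$
|v-v_G|_G\lesssim r|\nabla v|_G, \tag{3.3}
$$

where $v_G$ is the $\mu$-mean. For $s<1$, the Cauchy–Schwarz inequality gives

$$
(v(x,t)-\gamma v(x))^2\lesssim t^{2s}\int_0^t(\partial_tv)^2\,t'^{\,1-2s}dt'.
$$

Integrating this estimate and using (3.3), we obtain

$$
\|\gamma v\|_{L_2}\lesssim r^s\|v\|+r^{s-1}|v|,\qquad r>0, \tag{3.4}
$$

$$
|v|_{K^{(r)}}\lesssim h|\nabla v|_{K^{(r)}}+h^{1-s}\|\gamma v\|_{L_2(\Gamma)},\qquad r=1,\dots,4. \tag{3.5}
$$

Here $h$ is the side of $K$, and $\Gamma\subset(2r+1)K$ is any cube of side $h$. Both estimates also hold for $s=1$.

If $v_Q\in X$ and $\gamma v_Q$ vanishes outside $7Q$ for each $Q\in\mathcal D_j$, then

$$
\Big\|\pi\sum_Qv_Q\Big\|^2\lesssim\sum_Q\|\pi v_Q\|^2 . \tag{3.6}
$$

To see this, multiply $\pi v_Q$ by a cutoff equal to one on $Q^{(3)}$ and zero off $Q^{(4)}$. The trace is unchanged, the norm grows by a bounded factor by (3.5), and the supports now have bounded overlap.

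### 3.3 Projections and Scales

Let $T_K$ be the projection onto the functions in $X$ vanishing off $K^{(1)}$. Let $\mathcal P_j$ consist of

- the projections onto $\{v\in X:\gamma v=0\text{ a.e. on }F\}$, where $F$ is a union of cubes in $\mathcal D_j$;
- the projections $T_K$, $K\in\mathcal D_j$, for which we put $F=\mathbb G\setminus K^{(1)}$.

Write $\rho=\operatorname{dist}(\cdot,F)$. If $F$ is empty, the projection is the identity and the following two statements about it are trivial.

**Lemma 3.1** *For $P\in\mathcal P_j$, $h=2^{-j}$ and $v\in\operatorname{ran}P$,*

$$
\int_{0<\rho<h/2}v^2\rho^{-2}\,d\mu\lesssim\|v\|^2 .
$$

**Proof:** We use Hardy's inequality $\int_0^Rg^2t^{\beta-2}dt\lesssim\int_0^Rg'^2t^\beta dt$ for $g(0)=0$, with $\beta=0$ or $\beta=1-2s$. For $P=T_K$, apply it on the lines normal to the faces of $K^{(1)}$ bordering $F$. Within distance $h/2$ of such a face, the weight varies by a bounded factor along each normal line.

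In the other case, by bounded overlap it suffices to treat a single cube $F=K$, with the energy on its $h$-neighborhood on the right-hand side. For $r=h/4,h/8,\dots$ the shell $G_r=\{r\le\rho<2r\}$ is a union of cubes of side $r$. Let $G_r'$ be its part lying over the faces of $K$ if $s=1$, and let $G_r'=K\times[r,2r)$ if $s<1$. Each cube of $G_r$ is joined to one of $G_r'$ by a chain of boundedly many adjacent cubes in $G_r$. Hence (3.3) gives

$$
|v|_{G_r}^2\lesssim|v|^2_{G_r'}+r^2|\nabla v|_{G_r}^2 .
$$

Divide by $r^2$, sum over $r$, and apply Hardy's inequality on the normal lines through $\bigcup_rG'_r$. □

Let $\mathcal L$ be the self-adjoint operator associated with $a$ and the $L_2(\mu)$ inner product. Define its spectral projections $E_0=1_{[0,4)}(\mathcal L)$ and $E_i=1_{[4^i,4^{i+1})}(\mathcal L)$ for $i\ge1$, and let $E_{\le i}=E_0+\dots+E_i$. They are orthogonal also in $X$. For $v\in\operatorname{ran}E_i$, the quantities $2^i|v|$, $\|v\|$ and $2^{-i}|\mathcal Lv|$ are comparable.

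**Proposition 3.2** *There is $\eta\in(0,s]$, depending only on $n,s,\Lambda$, such that*

$$
\|E_{\le i}PE_l\|\lesssim2^{-\eta(l-i)},\qquad P\in\mathcal P_j,\quad l\ge i\ge j .
$$

**Proof:** Let $f\in\operatorname{ran}E_{\le i}$ with $\|f\|=1$, and let $g=Pf$. Put $r=2^{-i-1}$, $r'=2^{-l-1}$ and

$$
\sigma:=\big(r/\min\{r,\max\{\rho,r'\}\}\big)^\eta .
$$

Then $\sigma g$ and $\sigma^2g$ belong to $\operatorname{ran}P$. The gradient of $\sigma$ is bounded by $\eta\sigma/\rho$ and vanishes off $\{r'<\rho<r\}$. By (3.2) and Lemma 3.1,

$$
\|\sigma g\|^2\le a(f,g)+\int(\mathcal Lf)(\sigma^2-1)g\,d\mu+C\eta^2\|\sigma g\|^2 .
$$

The function $\sigma^2-1$ vanishes for $\rho\ge r$ and is at most $\sigma r/\rho$ for $0<\rho<r$. Since $|\mathcal Lf|\lesssim1/r$, Lemma 3.1 bounds the integral by $C\|\sigma g\|$. Fix $\eta\le s$ with $C\eta^2\le1/2$. Then $\|\sigma g\|\lesssim1$, and therefore

$$
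|\nabla g|_{\{\rho<r'\}}\lesssim2^{-\eta(l-i)}.
$$

Now let $w\in\operatorname{ran}E_l$ with $\|w\|=1$. Take a cutoff $\xi$ with Lipschitz constant $O(1/r')$, equal to one for $\rho\le r'/2$ and zero for $\rho\ge r'$. Then $\|\xi w\|\lesssim1$ and $(1-\xi)w\in\operatorname{ran}P$. Consequently,

$$
a(Pw,f)=a(\xi w,g)+a((1-\xi)w,f)\lesssim2^{-\eta(l-i)}+|w|\,|\mathcal Lf|\lesssim2^{-\eta(l-i)}.\qquad□
$$

Put $\theta=\eta/2$. The following norms discount the scales finer than $2^{-j}$:

$$
[w]_j^2:=\sum_{i\ge0}4^{-\theta(i-j)_+}\|E_iw\|^2 .
$$

Splitting the sum at $i=l$ shows that, for all $j,l\ge0$,

$$
[w]_j\lesssim2^{-\theta(l-j)}\big(\|w\|+2^l|w|\big). \tag{3.7}
$$

Proposition 3.2 and the Schur test for the blocks $E_{\le j'},E_{j'+1},\dots$ give

$$
[Pw]_{j'}\lesssim[w]_{j'},\qquad P\in\mathcal P_j,\quad j'\ge j. \tag{3.8}
$$

Since $I-\pi\in\mathcal P_0$ is self-adjoint, we also have

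$$
\|E_i\pi E_l\|\lesssim2^{-\eta|i-l|}. \tag{3.9}
$$

**Lemma 3.3** *Let $K\in\mathcal D_j$. If $\gamma v$ vanishes on a cube $\Gamma\subset5K$ of side $2^{-j}$, then $2^j|v|_{K^{(2)}}\lesssim[v]_j$.*

**Proof:** Write $v=v'+v''$ with $v'=E_{\le j}v$. Then $\|v'\|+2^j|v''|\lesssim[v]_j$. By (3.4) and $\theta<s$,

$$
\|\gamma v''\|_{L_2}\lesssim\sum_{i>j}2^{-si}\|E_iv\|\lesssim2^{-sj}[v]_j .
$$

Apply (3.5) to $v'$, using $\gamma v'=-\gamma v''$ on $\Gamma$. □

## 4 Construction of the Wavelets

### 4.1 An Orthogonal Splitting Along a Curve

Order each $\mathcal D_j$ recursively. The children of one cube are ordered lexicographically, and the children of an earlier cube precede those of a later one. For $K\in\mathcal D_j$ define

$$
X_K^+:=\{v\in X:\gamma v=0\text{ on all cubes of }\mathcal D_j\text{ after }K\},
$$

$$
X_K^-:=\{v\in X_K^+:\gamma v=0\text{ on }K\},\qquad N_K:=X_K^+\ominus X_K^- .
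$$

Denote the corresponding projections by $P_K^\pm\in\mathcal P_j$ and $P_K=P_K^+-P_K^-$. By telescoping, $N_K$ is the orthogonal sum of the spaces belonging to the children of $K$, and $\sum_{K\in\mathcal D_j}P_K=\pi$.

The neighbor $K+2^{-j}e_1$ either comes after $K$ or lies outside the unit cube. In both cases the traces of functions in $X_K^+$ vanish on it. By (3.5) and Lemma 3.3,

$$
\|\zeta_Kv\|\lesssim|\nabla v|_{K^{(2)}},\qquad 2^j|v|_{K^{(2)}}\lesssim[v]_j,\qquad v\in X_K^+ . \tag{4.1}
$$

Let $y\in N_K$, and let $\varphi$ be a bounded Lipschitz function vanishing on $K$. Then $\varphi^2y\in X_K^-$, so that (3.2) becomes the Caccioppoli identity

$$
\|\varphi y\|^2=\int y^2\hat A\nabla\varphi\cdot\nabla\varphi\,d\mu. \tag{4.2}
$$

Functions in $N_K$ need not be supported near $K$. Their distant part is measured by the *tail operator*

$$
\tau_K:=(1-\chi_K)P_K .
$$

Combining (4.2), (4.1) and (3.8), we find

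$$
\|\tau_Kw\|\lesssim[w]_j,\qquad w\in X,\quad K\in\mathcal D_j. \tag{4.3}
$$

### 4.2 Estimates for the Tails

Fix a small tolerance $\delta\in(0,1/2]$. All constants below are independent of $\delta$.

**Lemma 4.1** *There is $m\lesssim(\log(1/\delta))^{d-1}$ such that, for every dyadic cube $K$, each subspace of $N_K$ of dimension greater than $m$ contains some $y\ne0$ with $\|\tau_Ky\|\le\delta\|y\|$.*

**Proof:** Since $\tau_{Q_0}=0$, assume that $K$ has side $h\le1/2$. For an integer $p\ge1$ and $0\le i\le p$, let $q_i(y)$ be the energy of $y$ on $\{\operatorname{dist}(\cdot,K)>ih/(2p)\}$. Then $q_{i+1}\le q_i\le\|\cdot\|^2$.

The shell between two consecutive sets consists of $O(p^{d-1})$ cubes of side $h/(2p)$. Divide each of them into $\nu^d$ equal cubes. If $y\in N_K$ has zero mean on all of these, then (4.2) and (3.3) give $q_{i+1}(y)\le C\nu^{-2}q_i(y)$. Fix $\nu$ so that this factor is at most $1/4$. Let $m_0\lesssim p^{d-1}$ bound the number of conditions for one shell.

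Similarly, impose zero means on the $m_1\lesssim1$ cubes of side $h/2$ forming $K^{(1)}\setminus K^{(1/2)}$. These conditions imply $\|\tau_Ky\|^2\lesssim q_p(y)$.

Set $m=2m_0+m_1$. The given subspace contains a space of dimension $2m_0$ satisfying the last $m_1$ conditions. Represent the forms $q_i$ in an orthonormal basis of this space. If $q_i$ is nonsingular, the eigenvalues of $q_{i+1}$ relative to $q_i$ are at most one. By the min–max principle, at least $m_0$ of them are at most $1/4$. Hence

$$
\det q_{i+1}\le4^{-m_0}\det q_i,
$$

which also holds if $q_i$ is singular. Thus $\det q_p\le4^{-m_0p}$, and the smallest eigenvalue of $q_p$ is at most $2^{-p}$. Take $p=\lceil C\log(1/\delta)\rceil$. □

For a closed subspace $Z\subset N_K$, let $B_K(Z)$ be the spectral subspace of the form $\|\tau_K\cdot\|^2$ on $Z$ belonging to $(\delta^2,\infty)$. By Lemma 4.1,

$$
\dim B_K(Z)\le m,\qquad \|\tau_Ky\|\le\delta\|y\|\quad\text{for }y\in Z\ominus B_K(Z). \tag{4.4}
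$$

Abbreviate $B_K=B_K(N_K)$. Each $b\in B_K$ can be written as $b=\tau_K^*\tau_Kb'$ with $\|\tau_Kb'\|\le\delta^{-1}\|b\|$. Therefore (4.3) yields

$$
|a(b,w)|\lesssim\delta^{-1}\|b\|\,[w]_j,\qquad b\in B_K,\quad K\in\mathcal D_j,\quad w\in X. \tag{4.5}
$$

Define the localization operator on level $l$ by

$$
\Theta_l:=\sum_{K\in\mathcal D_l}T_KP_K .
$$

Bounded overlap and (3.5) give

$$
\|\Theta_ly\|+2^l|\Theta_ly|\lesssim\|y\|. \tag{4.6}
$$

If $y\in N_Q$ and $Q$ has level at most $l$, then $\Theta_ly$ vanishes off $Q^{(1)}$.

We say that $y\in\operatorname{ran}\pi$ has *small tails on level $l$* if $\|\tau_Ky\|\le\delta\|P_Ky\|$ for all $K\in\mathcal D_l$. The next lemma sums exponentially many such tails with only a linear loss.

**Lemma 4.2** *Let $Q\in\mathcal D_j$, and let $y\in N_Q$ have small tails on level $l\ge j$. Then*

$$
\|y-\Theta_ly\|\lesssim\delta\,(l-j+1)\|y\| .
$$

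**Proof:** Put $p=l-j$, and let $K$ range over the cubes of $\mathcal D_l$ in $Q$. Since $\chi_KP_Ky\in\operatorname{ran}T_K$,

$$
y-\Theta_ly=\sum_K\tau_Ky-\sum_KT_K\tau_Ky .
$$

By bounded overlap, the second sum has norm $\lesssim\delta\|y\|$.

To estimate the first, take $v\in X$ and put $g_K=P_K^+v$. As $\tau_Ky\in X_K^+$, we have $a(\tau_Ky,v)=a(\tau_Ky,g_K)$. The function $(1-\zeta_K)g_K$ belongs to $X_K^-$ and vanishes on $K^{(1)}$. Hence

$$
a(\tau_Ky,(1-\zeta_K)g_K)=a(P_Ky,(1-\zeta_K)g_K)=0 .
$$

By (4.1),

$$
|a(\tau_Ky,v)|=|a(\tau_Ky,\zeta_Kg_K)|\lesssim\delta\|P_Ky\|\,|\nabla g_K|_{K^{(2)}}. \tag{4.7}
$$

Now $P_K^+=P_Q^-+\sum P_{K'}$. Here $K'$ runs through $K$ and the earlier siblings of all cubes $K''$ with $K\subset K''\subsetneq Q$, so there are $O(p+1)$ terms. The Cauchy–Schwarz inequality and the bounded overlap of the boxes $K^{(2)}$ give

$$
\sum_K|\nabla g_K|^2_{K^{(2)}}\lesssim(p+1)\Big(\|P_Q^-v\|^2+\sum_{i=j}^l\sum_{K'\in\mathcal D_i}\|P_{K'}v\|^2\Big)\lesssim(p+1)^2\|v\|^2 .
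$$

Summing (4.7) over $K$ completes the proof. □

### 4.3 The Wavelet Spaces

We group the levels into blocks of length

$$
k:=\lceil(2/\theta)\log_2(1/\delta)\rceil,\qquad\text{so that}\quad 2^{-\theta k}\le\delta^2 .
$$

For $q\ge0$ let $\Pi_q$ be the projection onto $\bigoplus_{K\in\mathcal D_{qk}}B_K$. Then $\Pi_0=0$, and $\Pi_q$ commutes with $P_Q$ whenever $Q$ has level at most $qk$. By (4.4), $(I-\Pi_q)y$ has small tails on level $qk$ for every $y\in\operatorname{ran}\pi$. The ranges of these projections are almost nested.

**Lemma 4.3** *For all $q\ge0$, $\|(I-\Pi_{q+1})\Pi_q\|\lesssim\delta k$.*

**Proof:** Put $j=qk$. By commutation it suffices to consider $b\in B_Q$ for a single $Q\in\mathcal D_j$. The function $y=(I-\Pi_{q+1})b\in N_Q$ has small tails on level $j+k$. Lemma 4.2, (4.5), (3.7) and (4.6) give

$$
\|y\|^2=a(b,y-\Theta_{j+k}y)+a(b,\Theta_{j+k}y)\lesssim(\delta k+\delta^{-1}2^{-\theta k})\|b\|\,\|y\| .\qquad□
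$$

For each $q$ and each $Q\in\mathcal D_{qk}$, put $B_Q'=\Pi_{q+1}B_Q$ and carry out the following recursion on the subcubes of $Q$. The spaces $V_K$ are auxiliary and are used only within this block.

(I) On level $(q+1)k$, set $V_K:=B_K$.

(II) On the levels $(q+1)k-1,\dots,qk$, let $Z_K$ be the sum of the spaces $V_{K'}$ over the children $K'$ of $K$. Set

$$
V_K:=\begin{cases}P_KB_Q'+B_K(Z_K),&K\ne Q,\\ B_Q',&K=Q,\end{cases}\qquad W_K:=Z_K\ominus V_K .
$$

By induction, $P_KB'_Q\subset V_K\subset Z_K\subset N_K$ in step (II), and $\dim V_K\le2m$. Thus every dyadic cube receives one space $W_K\subset N_K$ of dimension at most $2^{n+1}m$.

Let $S_l$ be the projection onto $W_l:=\bigoplus_{K\in\mathcal D_l}W_K$, and let $R_q=\sum_{qk\le l<(q+1)k}S_l$.

**Proposition 4.4** *For sufficiently small $\delta$, every element of $W_l$ has small tails on level $l$, and*

$$
\|R_q-(\Pi_{q+1}-\Pi_q)\|\lesssim\delta k, \tag{4.8}
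$$

$$
\|S_lS_{l'}\|\lesssim\delta\,(|l-l'|+k),\qquad l\ne l'. \tag{4.9}
$$

**Proof:** Within one block the spaces $W_K$ are mutually orthogonal. By telescoping, $R_q$ is the projection onto

$$
\operatorname{ran}\Pi_{q+1}\ominus\Pi_{q+1}(\operatorname{ran}\Pi_q)=\operatorname{ran}\Pi_{q+1}\cap\ker\Pi_q .
$$

In particular $W_Q\perp B_Q$ for $Q\in\mathcal D_{qk}$. For all other cubes $W_K\subset Z_K\ominus B_K(Z_K)$. The assertion about tails thus follows from (4.4).

The operator $\Pi'=\Pi_{q+1}-R_q$ projects onto $\Pi_{q+1}(\operatorname{ran}\Pi_q)$. By Lemma 4.3 it has the same finite rank as $\Pi_q$ when $\delta k$ is small. Hence $\|\Pi'-\Pi_q\|=\|(I-\Pi')\Pi_q\|\lesssim\delta k$, which is (4.8).

For $q<q'$, repeated use of Lemma 4.3 gives

$$
\|R_{q'}R_q\|\le\|(I-\Pi_{q'})\Pi_{q+1}\|\lesssim(q'-q)\delta k .
$$

This implies (4.9). □

Choose an orthonormal basis $(w_{K,\nu})_\nu$ of each $W_K$. The wavelets are

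$$
\psi_{K,\nu}:=\gamma\,T_Kw_{K,\nu}. \tag{4.10}
$$

They form an $M$-local family with $M=2^{n+1}m$.

## 5 The Norm Equivalence

Put $U_l:=\pi\Theta_lS_l$. On the external Hilbert sum of the spaces $W_l$, consider the operator

$$
U:(w_l)_{l\ge0}\mapsto\sum_lU_lw_l\in\operatorname{ran}\pi .
$$

By (3.1), the family (4.10) satisfies (2.2) if $\|U^*U-I\|\le\varepsilon$. It is complete if $U$ has dense range in $\operatorname{ran}\pi$.

### 5.1 The Gramian

**Lemma 5.1** *For all $i,l\ge0$, $\|E_iU_l\|\lesssim2^{2nk-\theta|i-l|}$.*

**Proof:** By (3.9) and $\theta<\eta$, it suffices to prove the bound for $E_i\Theta_lS_l$. For $i\le l$, (4.6) gives $\|E_i\Theta_l\|\lesssim2^{i-l}$.

Let $i>l$, $v\in\operatorname{ran}E_i$, $K\in\mathcal D_l$ and $w_K\in W_K$. By construction, $w_K$ is an orthogonal sum of at most $2^{nk}$ elements of spaces $B_{K'}$, all on one level $l'\in(l,l+k]$. Using (4.5), (3.8) and (3.7) in turn, we obtain

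$$
\begin{aligned}
|a(T_Kw_K,v)|&=|a(w_K,T_K(\zeta_Kv))|\lesssim\delta^{-1}2^{nk/2}\|w_K\|\,[\zeta_Kv]_{l'}\\
&\lesssim\delta^{-1}2^{nk/2+\theta k}\,2^{-\theta(i-l)}\|w_K\|\big(|\nabla v|_{K^{(2)}}+2^i|v|_{K^{(2)}}\big).
\end{aligned}
$$

The squares of the last brackets sum over $K$ to $O(\|v\|^2)$. Since $\delta^{-1}\le2^{\theta k/2}$ and $\theta\le1/2$, the claim follows. □

**Proposition 5.2** $\|U^*U-I\|\lesssim\delta k^2$.

**Proof:** Let $l\le l'$, $p=l'-l$, $w\in W_l$ and $w'\in W_{l'}$. For $K,Q\in\mathcal D_l$, compare

$$
a(\Theta_lP_Kw,\Theta_{l'}P_Qw')\qquad\text{and}\qquad a(P_Kw,P_Qw').
$$

Both vanish if $K^{(1)}$ and $Q^{(1)}$ are disjoint. Otherwise they differ by $O(\delta(p+1))\|P_Kw\|\|P_Qw'\|$, by Lemma 4.2. Each cube has boundedly many such neighbors, so

$$
|a(\Theta_lw,\Theta_{l'}w')-a(w,w')|\lesssim\delta(p+1)\|w\|\,\|w'\|. \tag{5.1}
$$

Next let $v\in X_0$. Then $\zeta_Kv\in X_0$ is orthogonal to $P_Kw$. Lemma 4.2 and (4.1) give

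$$
|a(T_KP_Kw,v)|=|a(T_KP_Kw-P_Kw,\zeta_Kv)|\lesssim\delta\|P_Kw\|\,|\nabla v|_{K^{(2)}} .
$$

Hence $\|(I-\pi)\Theta_lw\|\lesssim\delta\|w\|$, and (5.1) remains true with $U_l,U_{l'}$ in place of $\Theta_l,\Theta_{l'}$.

Together with (4.9), this bounds the $(l,l')$ block of $U^*U-I$ by $C\delta(p+k)$. For $p\ge1$, Lemma 5.1 also bounds it by

$$
\sum_i\|E_iU_l\|\,\|E_iU_{l'}\|\lesssim2^{4nk}(p+1)2^{-\theta p}.
$$

Use the first bound for $p\le C_1k$ and the second for $p>C_1k$. For a sufficiently large constant $C_1$, the latter terms sum to $O(\delta)$. The Schur test finishes the proof. □

### 5.2 Completeness

**Proposition 5.3** *For sufficiently small $\delta$, the range of $U$ is dense in $\operatorname{ran}\pi$.*

**Proof:** Let $u\in\operatorname{ran}\pi$ be orthogonal to the ranges of all $U_l$. Choose $i$ maximizing $\|E_iu\|$, and put $v=E_iu$. We approximate $\pi v$ by wavelets from three consecutive blocks. Set

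$$
q=\max\{0,\lfloor i/k\rfloor-1\},\qquad j=qk,\qquad j'=j+3k .
$$

Then $j\le i<j'-k$, and $i-j\ge k$ unless $j=0$.

For $Q\in\mathcal D_j$ let $\varphi_Q=\chi_Q/\max\{1,\sum_{K\in\mathcal D_j}\chi_K\}$ and $v_Q=\varphi_Qv$. The functions $\varphi_Q$ sum to one on $Q_0$, so $\pi v=\sum_Q\pi v_Q$. Put

$$
\alpha_Q:=|\nabla v|_{Q^{(1)}}+2^i|v|_{Q^{(1)}}+2^{-i}|\mathcal Lv|_{Q^{(1)}} .
$$

Then $\sum_Q\alpha_Q^2\lesssim\|v\|^2$ and $\|v_Q\|+2^i|v_Q|\lesssim\alpha_Q$. By (3.7),

$$
[v_Q]_j\lesssim\delta^2\alpha_Q\qquad\text{if } j>0. \tag{5.2}
$$

Call $K\in\mathcal D_j$ *near* if $K\subset5Q$, and let $y_Q=\sum_{K\text{ near}}P_Kv_Q$.

*Step 1: the other cubes contribute little.* We claim that

$$
\|\pi v_Q-y_Q\|\lesssim\delta\alpha_Q . \tag{5.3}
$$

For $j=0$ the left-hand side is zero. For $j>0$, the cubes that are not near form at most $5^n+1$ runs of consecutive cubes. A run from $K_1$ to $K_2$ contributes $y=(P^+_{K_2}-P^-_{K_1})v_Q$.

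If no near cube comes after the run, then $v_Q\in X_{K_1}^-$ and $y=0$. Otherwise $\gamma y$ vanishes on a near cube. Lemma 3.3, (3.8) and (5.2) then give $2^j|y|_{Q^{(2)}}\lesssim\delta^2\alpha_Q$. Since $\zeta_Q$ vanishes on the run, $\zeta_Q^2y\in X_{K_1}^-$ is orthogonal to $y$. By (3.2), $\|\zeta_Qy\|\lesssim\delta^2\alpha_Q$. Therefore

$$
\|y\|^2=a(y,v_Q)=a(\zeta_Qy,v_Q)\lesssim\delta^2\alpha_Q^2,
$$

which proves (5.3).

*Step 2: coarse and fine scales contribute little.* Let $K$ be near, and let $y=P_Kv_Q$. We claim that

$$
\|\Pi_qy\|+\|(I-\Pi_{q+3})y\|\lesssim\delta k\,\alpha_Q . \tag{5.4}
$$

The first term vanishes if $j=0$. Otherwise it is $O(\delta\alpha_Q)$ by (4.5) and (5.2), because $\Pi_qy\in B_K$ and $\|\Pi_qy\|^2=a(\Pi_qy,v_Q)$.

The function $y'=(I-\Pi_{q+3})y\in N_K$ has small tails on level $j'$. With $z=\Theta_{j'}y'$, Lemma 4.2 gives

$$
\|y'\|^2=a(y',v_Q)\le a(z,\varphi_Qv)+C\delta k\|y'\|\alpha_Q .
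$$

Moreover,

$$
a(z,\varphi_Qv)=\int\varphi_Qz\,\mathcal Lv\,d\mu+\int\hat A\nabla\varphi_Q\cdot(v\nabla z-z\nabla v)\,d\mu .
$$

By (4.6), the first integral is $O(2^{i-j'})\|y'\|\alpha_Q$. The second vanishes for $j=0$ and is $O(2^{j-i})\|y'\|\alpha_Q$ for $j>0$. These factors are $O(2^{-k})=O(\delta)$, and (5.4) follows.

*Step 3: expansion in wavelets.* By (5.4) and (4.8), $y$ differs from $\sum_{j\le l<j'}S_ly$ by $O(\delta k\alpha_Q)$. Each $S_ly\in N_K$ has small tails on level $l$, so Lemma 4.2 gives $\|S_ly-U_ly\|\lesssim\delta k\alpha_Q$. Summing over the levels and the near cubes, and using (5.3), we arrive at

$$
\Big\|\pi v_Q-\sum_{j\le l<j'}U_ly_Q\Big\|\lesssim\delta k^2\alpha_Q .
$$

The trace of the function on the left vanishes outside $7Q$. Put $\hat y=\sum_Qy_Q$. Orthogonality of the spaces $N_K$ gives $\|\hat y\|\lesssim\|v\|$, and (3.6) shows that

$$
e:=\pi v-\sum_{j\le l<j'}U_l\hat y\qquad\text{satisfies}\qquad\|e\|\lesssim\delta k^2\|v\| .
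$$

*Step 4: conclusion.* By (3.9) and Lemma 5.1, we also have $\|E_{i'}e\|\lesssim2^{Ck-\theta|i'-i|}\|v\|$. Taking the smaller of the two bounds for each $i'$ gives $\sum_{i'}\|E_{i'}e\|\lesssim\delta k^3\|v\|$. By the assumption on $u$ and the choice of $i$,

$$
\|v\|^2=a(u,\pi v)=a(u,e)\le\|v\|\sum_{i'}\|E_{i'}e\|\lesssim\delta k^3\|v\|^2 .
$$

For small $\delta$ this forces $v=0$, and hence $u=0$. □

**Proof of Theorem 2.2:** Take $\delta=c\,\varepsilon^2$ with a sufficiently small $c=c(n,s,\Lambda)>0$. Since $k\lesssim\log(1/\delta)$, Propositions 5.2 and 5.3 show that (4.10) is a Riesz basis satisfying (2.2). Lemma 4.1 gives $M=2^{n+1}m\lesssim(\log(1/\varepsilon))^{d-1}$. □

## 6 Lower Bounds

Throughout this section, $\Omega=(0,1)^n$ and $L=-\Delta$.

### 6.1 A Single Norm

An almost tight local frame yields a low-rank approximation of the Green's function between separated sets. We show that the rank cannot be too small.

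**Proof of Theorem 2.3:** Scale the frame so that its bounds are $1\pm\varepsilon$. Its condition number is then at least $1+\varepsilon$. The frame operator is within $\varepsilon$ of the identity on $H^s$. Applying this to $L^{-s}f$ and $L^{-s}g$ gives

$$
\Big|(L^{-s}f,g)-\sum_\lambda(f,\psi_\lambda)(g,\psi_\lambda)\Big|\le\varepsilon\|f\|_{L_2}\|g\|_{L_2},
$$

where $(\cdot,\cdot)$ is the $L_2$ inner product.

Let $f$ be supported in $\{x_n<1/3\}$, and let $f^\sharp(x',x_n)=f(x',1-x_n)$. Only the functions on levels $0,\dots,3$ can meet the supports of both $f$ and $f^\sharp$, and there are at most $2\cdot8^nM$ of them. Any space of such $f$ with larger dimension therefore contains some $f\neq0$ with

$$
(L^{-s}f,f^\sharp)\le\varepsilon\|f\|^2_{L_2}.
$$

It remains to find, for each integer $N\ge1$, such a space of dimension $N^{d-1}$ on which

$$
(L^{-s}f,f^\sharp)\ge e^{-CN}\|f\|_{L_2}^2. \tag{6.1}
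$$

Let $e_\nu(x')$, $\nu\in\{1,\dots,N\}^{n-1}$, be the normalized products of sines, and put $z_\nu=\pi\|\nu\|_{\ell_2}$. For $n=1$ there is a single mode, with $z_\nu=0$. Different modes decouple in (6.1), so we consider $f=e_\nu(x')g(x_n)$. For $x<y$, the Dirichlet Green's function of $-\partial^2+z^2$ on $(0,1)$ is $\sinh(zx)\sinh(z(1-y))/(z\sinh z)$. Hence

$$
\big((-\partial^2+z^2)^{-1}g,g^\sharp\big)=\frac{\tilde g(z)^2}{z\sinh z},\qquad \tilde g(z):=\int_0^{1/3}g(x)\sinh(zx)\,dx .
$$

If $s=1$ and $n\ge2$, take $g=1$ on $(0,1/3)$ and $z=z_\nu\in[\pi,CN]$. Since $\tilde g(z)\ge z/18$, (6.1) holds on a space of dimension $N^{n-1}$.

If $s<1$, the resolvent formula for fractional powers gives

$$
(L^{-s}f,f^\sharp)=\frac{2\sin\pi s}{\pi}\int_{z_\nu}^\infty\frac{\tilde g(z)^2}{(z^2-z_\nu^2)^s\sinh z}\,dz . \tag{6.2}
$$

Let $N_0=\lceil\pi\sqrt nN\rceil\ge z_\nu$, and take $g=\sum_{p=N_0+1}^{N_0+N}c_p\sinh(px)$ on $(0,1/3)$. Then $2e^{(N_0+N)x}g(x)$ is a polynomial in $e^x$ of degree $O(N)$ with coefficients $\pm c_p$. Expanding it in Legendre polynomials on $[1,e^{1/3}]$ shows that $\|\mathbf c\|_{\ell_2}\le e^{CN}\|g\|_{L_2}$.

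Since $\|g\|^2_{L_2}=\sum_pc_p\tilde g(p)$, there is $p$ with $|\tilde g(p)|\ge e^{-CN}\|g\|_{L_2}$. On $[p,p+1]$ we have $|\tilde g'|\le e^{CN}\|g\|_{L_2}$. Half of this lower bound therefore persists on an interval of length $e^{-CN}$, with a larger $C$. The weight in (6.2) is at least $e^{-CN}$ there. This proves (6.1) with $N$ dimensions for each mode, hence on a space of dimension $N^n$. □

### 6.2 One Basis for Two Norms

**Proof of Theorem 2.4:** Let $\psi=\psi_\lambda$ be assigned to a cube $K$ of side $h$, and write $\beta=\beta_\lambda$. Friedrichs' inequality on $3K$ gives $\beta\gtrsim1/h$.

For a finite sum $v=\sum c_{\lambda'}\psi_{\lambda'}$, the two Gramian bounds give

$$
|(\nabla\psi,\nabla v)-\beta^2c_\lambda|\lesssim\varepsilon\beta\|\nabla v\|_{L_2},\qquad |(\psi,v)-c_\lambda|\lesssim\varepsilon\|v\|_{L_2}.
$$

By density, for all $v\in H^1_0(\Omega)$,

$$
|(\nabla\psi,\nabla v)-\beta^2(\psi,v)|\lesssim\varepsilon\beta\big(\|\nabla v\|_{L_2}+\beta\|v\|_{L_2}\big).
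$$

Suppose that $5K\subset Q_0$. A cutoff extends this estimate to all $v\in H^1(\mathbb R^n)$. Taking Fourier transforms gives

$$
\int(|\xi|-\beta)^2|\hat\psi(\xi)|^2d\xi\lesssim\varepsilon^2\beta^2 .
$$

Thus the shell $\big||\xi|-\beta\big|\le C\varepsilon\beta$ carries at least half of $\int|\hat\psi|^2$.

Cover the shell by the $n$ sectors $|\xi_i|\ge|\xi|/\sqrt n$. Within the $i$-th sector, each line in direction $\xi_i$ meets the shell in a set of measure $O(\varepsilon\beta)$. On such a line, $\sup|\hat\psi|^2\lesssim h\int|\hat\psi|^2d\xi_i$ because $\psi$ is supported in $3K$. The shell therefore carries a fraction $O(\varepsilon\beta h)$ of the integral. We conclude that $\beta\gtrsim1/(\varepsilon h)$.

Only $O(2^{j(n-1)})$ cubes in $\mathcal D_j$ violate $5K\subset Q_0$. Consequently, for $R\ge2$,

$$
\mathcal N(R):=\#\{\lambda:\beta_\lambda\le R\}\lesssim M(\varepsilon R)^n+MR^{n-1}\log R .
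$$

The remaining basis functions span a closed subspace of $H^1_0(\Omega)$ of codimension $\mathcal N(R)$, on which $\|\nabla v\|_{L_2}^2\ge\frac13R^2\|v\|_{L_2}^2$. Hence $L$ has at most $\mathcal N(R)$ eigenvalues below $R^2/3$, so $\mathcal N(R)\gtrsim R^n$ for large $R$. Divide by $R^n$ and let $R\to\infty$. □

## 7 Control Problems in Wavelet Coordinates

Let $\Omega$ and $A$ again be as in Section 2.1. For a basis from Theorem 2.2, the frame operator is within $\varepsilon$ of the identity. The inverse Riesz map of $H^s$ therefore has the explicit approximation

$$
\Big\|L^{-s}f-\sum_\lambda\langle f,\psi_\lambda\rangle\psi_\lambda\Big\|_{H^s}\le\varepsilon\|f\|_{H^{-s}} .
$$

Now let $0<s,t\le1$, $y_*\in H^s$, $f\in H^{-1}$ and $\omega>0$. As in [BK], consider the distributed control problem of minimizing

$$
\mathcal J(y,u)=\tfrac12\|y-y_*\|_{H^s}^2+\tfrac\omega2\|u\|_{H^{-t}}^2\qquad\text{subject to}\quad Ly=f+u
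$$

over $H^1\times H^{-t}$. Let $\Psi^s$ and $\Psi^t$ be bases from Theorem 2.2. Under the same constraint, consider the functional

$$
\mathcal J_\varepsilon(y,u)=\tfrac12\|\mathbf c\|^2_{\ell_2}+\tfrac\omega2\sum_\lambda\langle u,\psi^t_\lambda\rangle^2,\qquad y-y_*=\sum_\lambda c_\lambda\psi^s_\lambda .
$$

It contains no Riesz matrices.

**Corollary 7.1** *For every $\omega>0$, the minimizers $(y,u)$ of $\mathcal J$ and $(y_\varepsilon,u_\varepsilon)$ of $\mathcal J_\varepsilon$ satisfy*

$$
\mathcal J(y_\varepsilon,u_\varepsilon)-\mathcal J(y,u)=\tfrac12\|y_\varepsilon-y\|^2_{H^s}+\tfrac\omega2\|u_\varepsilon-u\|_{H^{-t}}^2\le16\,\varepsilon^2\mathcal J(y,u).
$$

**Proof:** In the variable $(y-y_*,u)$, the functionals $2\mathcal J$ and $2\mathcal J_\varepsilon$ are the quadratic forms of inner products $b$ and $b_\varepsilon$. By (2.2) and its dual form, $(1-\varepsilon)b\le b_\varepsilon\le(1+2\varepsilon)b$. Both are minimized over the same closed affine space. Let $x$ and $x_\varepsilon$ be the minimizers, and put $e=x_\varepsilon-x$. Then $b(x,e)=b_\varepsilon(x_\varepsilon,e)=0$. The first relation gives the asserted equality. Together they give

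$$
(1-\varepsilon)\,b(e,e)\le b_\varepsilon(e,e)=(b-b_\varepsilon)(x,e)\le2\varepsilon\,b(x,x)^{1/2}b(e,e)^{1/2},
$$

which proves the inequality. □

The bases for different norms are not related by diagonal matrices, as they are in [BK]. For $L_2$ and $H^1_0$ on the cube, Theorem 2.4 shows that insisting on such a relation raises the number of functions per cube from a power of $\log(1/\varepsilon)$ to at least a constant times $\varepsilon^{-n}$.
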